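# ON HOW FAR THE DEVIATIONS OF THE EMPIRIC DISTRIBUTION FUNCTION CAN EXCEED THEIR LIMIT LAW

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider independent random vectors $X_1,\dots,X_n$ in $\mathbb R^m$ with distribution function (d.f.) $F(x)=P\{X_1<x\}$, the inequality being read coordinatewise. Let $S_n(x)$ be the proportion of the $X_i$ with $X_i<x$, and put

$$D_n^+=\sup_x\,(S_n(x)-F(x)),\qquad D_n^-=\sup_x\,(F(x)-S_n(x)),\qquad G_n^\pm(r)=P\{n^{1/2}D_n^\pm<r\}.$$

Kiefer and Wolfowitz [1] showed that

$$1-G_n^\pm(r)\le c_0e^{-\kappa r^2},\tag{1.1}$$

with constants depending on $m$ alone, and that $G_n^+$ and $G_n^-$ have limits, which depend on $F$. The two limits coincide. Each is the law of the supremum $Z_F$ of the centered Gaussian process with covariance $F(x\wedge y)-F(x)F(y)$ [2]. Write

$$G^*(r)=P\{Z_F<r\},\qquad \gamma(F)=EZ_F=\lim_n n^{1/2}ED_n^\pm .$$

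For continuous $F$, restriction to one marginal gives

$$1-G^*(r)\ge e^{-2r^2},\qquad \gamma(F)\ge(\pi/8)^{1/2},\tag{1.2}$$

with equality when $m=1$.

For a given $F$, no improvement of (1.1) can go below the limit law. When $m=1$ and $F$ is continuous, this barrier is reached up to a constant factor [3], [4]. We determine how closely it can be approached in $m$ dimensions. The answers for $D_n^+$ and $D_n^-$ are different.

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line. In particular they do not depend on $m$. Define the increasing function

$$\ell(u)=\left(\frac{\log(16+u)}{\log\log(16+u)}\right)^{1/2},\qquad u\ge0 .$$

**THEOREM 1.** *For all $n$ and $m$, and all $g$ with $1\le g\le m^{1/2}$, there is a continuous d.f. $F$ on $\mathbb R^m$ with $\gamma(F)\le g$ and*

$$n^{1/2}ED_n^+\ge c\,\min\left\{n^{1/2},\ g\,\ell\!\left(\frac{m}{g\,n^{1/2}}\right)\right\}.\tag{1.3}$$

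*Conversely, for all $n$ and $m$, all $g\ge1$, and every d.f. $F$ on $\mathbb R^m$ with $\gamma(F)\le g$,*

$$n^{1/2}ED_n^+\le C\,\min\left\{n^{1/2},\ g\,\ell\!\left(\frac{m}{g\,n^{1/2}}\right)\right\}.\tag{1.4}$$

Thus, over all $n$ and all continuous $F$, the largest factor by which $n^{1/2}ED_n^+$ exceeds its own limit has the exact order $(\log m/\log\log m)^{1/2}$. No such example exists for deviations in the other direction.

**THEOREM 2.** *For every $m$ and every d.f. $F$ on $\mathbb R^m$,*

$$\gamma(F)\le\sup_n n^{1/2}ED_n^-\le C\,\gamma(F).\tag{1.5}$$

It follows that Theorem 1 also holds for the two-sided deviation $\max(D_n^+,D_n^-)$. To express the results in the terms of [1], let $c_0^\pm(F)$ be the least $c_0$ for which (1.1) holds with $\kappa=1$, for the given $F$ and all $n$ and $r>0$.

**COROLLARY.** (a) *For every continuous $F$ on $\mathbb R^m$, all $n$, and all $r>0$,*

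$$1-G_n^-(Cr)\le2\,[1-G^*(r)],\qquad 1-G_n^+(C\ell(m)r)\le2\,[1-G^*(r)].$$

*The factor $\ell(m)$ cannot be replaced by one of smaller order.*

(b) *For every continuous $F$ on $\mathbb R^m$,*

$$c\,\gamma(F)^2\le1+\log c_0^-(F)\le C\gamma(F)^2,\qquad 1+\log c_0^+(F)\le C\gamma(F)^2\ell(m)^2 .$$

*For each $m$, some continuous $F$ attains the last bound up to an absolute factor.*

(c) *Let $m$ and $F$ vary with $n$, and let $n\to\infty$. If $m=O(n^{1/2})$ and $\gamma(F)$ stays bounded, then $n^{1/2}D_n^+$ is bounded in probability. If $m/n^{1/2}\to\infty$, one can choose continuous $F$ for which $G^*(r)\to1-e^{-2r^2}$ for all $r>0$, and yet $n^{1/2}D_n^+\to\infty$ in probability.*

Earlier improvements of (1.1) mostly concern the worst $F$ or large $r$. Kiefer [5] showed that every $\kappa<2$ is admissible, and Adler and Brown [6] and Talagrand [7] studied the power of $r$ which multiplies $e^{-2r^2}$. The theory of Vapnik–Chervonenkis classes gives $n^{1/2}ED_n^\pm\le Cm^{1/2}$ (see [7]), which explains the range of $g$ in (1.3). This order is attained for independent coordinates when $n\ge m$ [8].

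For a general class of Vapnik–Chervonenkis dimension $m$, knowledge of the limit does not improve on $m^{1/2}$. Indeed, take all sets of at most $m$ points in a very large finite set with the uniform law. The Gaussian supremum is nearly zero, while the deviation at $n=m$ is nearly one. Rare components of this kind also underlie the examples in [9, Theorem 2] and [10, §4], and our construction adapts the idea to orthants.

The sharp Gaussian approximations of Chernozhukov, Chetverikov, Kato and Koike [10] and of He and Cheng [11] treat maxima of $p$ sums, with error bounds containing the factor $n^{-1/2}\log p$. On a product grid in $\mathbb R^m$, $\log p$ is at least of order $m$, so these bounds are informative only when $m$ is small compared with $n^{1/2}$. Our theorems give orders of magnitude only, but for all $m$ and $n$.

Several ideas in the proofs are borrowed. Approximating sets to within measure about $n^{-1/2}$, and then using Sudakov's inequality, goes back to Giné and Zinn [12]. Interpolation of a smoothed maximum is used as in Chatterjee [13], and the greedy encoding in §2 is in the manner of Kleitman and Winston [14]. In §3 the penalized minimization is suggested by van Handel [15], and the use of entropy for unions of independent random sets by Gilmer [16].

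**2. Proof of Theorem 1.** We first construct the example and then prove (1.4). Coordinates of $x$ may be infinite; this does not alter any supremum.

The example has three parameters: integers $d\ge1$ and $s\ge0$, and a length $h$ with $0<h\le1/d$. Put

$$M=2s^3+1,\qquad K_s=(M+1)^s .$$

Let $I_0=[0,1-dh)$, and divide $[1-dh,1)$ into half-open intervals $I_1,\dots,I_d$ of length $h$. Divide each $I_b$, $b\ge1$, into $M$ equal half-open *cells*. Let $\xi$ be uniform on $[0,1)$. For each $b\ge1$, and each union $B$ of at most $s$ cells of $I_b$ (the empty union included), define a coordinate

$$X^{(b,B)}=\xi+1_{I_b}(\xi)+1_{I_b\setminus B}(\xi).$$

There are at most $dK_s$ coordinates. By repeating one of them we obtain a vector of any dimension $m\ge dK_s$. Its marginals are continuous, and hence so is its d.f. $F$.

As a set of values of $\xi$, an event $\{X^{(b,B)}<x\}$ has one of the forms

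$$[0,t)\setminus I_b,\qquad I_b^c\cup(B\cap[0,t)),\qquad I_b^c\cup B\cup[0,t)\qquad(0\le t\le1).\tag{2.1}$$

The events $\{X<x\}$, which we call orthants, are the finite intersections of these sets. Using only $B=\emptyset$, we see that every $[0,t)$ is an orthant.

Call a subset of $I_b$ *admissible* if it meets each cell in an initial segment of that cell (possibly empty), and meets at most $s$ cells to the right of the first cell which it fails to fill. Each set in (2.1) meets each of $I_1,\dots,I_d$ in an admissible set. The intersection of two admissible sets is admissible, since its first unfilled cell is the earlier of their first unfilled cells. Consequently an orthant meets $I_0$ in an initial segment. It meets each other $I_b$ in the disjoint union of an initial segment of $I_b$ and initial segments of at most $s$ cells.

Let $W$ be white noise on $[0,1)$, and put $W^0(A)=W(A)-|A|W([0,1))$. We may take $Z_F$ to be the supremum of $W^0$ over orthants. The variable $Z=\sup_tW^0([0,t))$ has d.f. $1-e^{-2r^2}$. For an interval $J$, let $\theta(J)$ be the supremum of $|W^0|$ over initial segments of $J$. The description of the orthants gives

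$$0\le Z_F-Z\le\sum_{b=1}^d\Big[\theta(I_b)+s\max_{J\text{ a cell of }I_b}\theta(J)\Big].\tag{2.2}$$

By the reflection principle, $P\{\theta(J)>2r|J|^{1/2}\}\le3e^{-r^2/2}$. Hence $E\theta(I_b)\le Ch^{1/2}$, and the maximum in (2.2) has mean at most $C(hM^{-1}\log 2M)^{1/2}$. Since $s^2M^{-1}\log 2M$ is bounded, there is an absolute $C_1$ with

$$E|Z_F-Z|\le C_1dh^{1/2}.\tag{2.3}$$

Put $c_1=\min\{1/2,\,1/(3C_1)\}$. As $EZ<2/3$ and $g\ge1$,

$$dh^{1/2}\le c_1g\quad\text{implies}\quad\gamma(F)\le g.\tag{2.4}$$

Now let the sample arise from $\xi_1,\dots,\xi_n$, and let $n_b$ of these fall in $I_b$. For each $b\ge1$ with $n_b\le s$, let $B_b$ be the union of the occupied cells of $I_b$. The conditions $X^{(b,B_b)}<2$, for these $b$, define an orthant which contains the whole sample and omits the sets $I_b\setminus B_b$. Therefore

$$D_n^+\ge(1-s/M)\,h\,\#\{b\ge1: n_b\le s\}.\tag{2.5}$$

By Markov's inequality,

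$$ED_n^+\ge dh/4\qquad\text{if } s\ge1\text{ and } h\le s/(2n).\tag{2.6}$$

It remains to choose the parameters. Write $u=m/(gn^{1/2})$ and $\Lambda=\log(16+u)$.

Suppose first that $u\ge8=2K_1$. Let $s\ge1$ be the largest integer with $2K_s\le u$. Then $s\le\Lambda$, and $u<2K_{s+1}$ gives $\Lambda\le Cs\log 2s$. Hence $s\ge c\,\ell(u)^2$. Take

$$d=\lceil g(n/s)^{1/2}\rceil,\qquad h=\min\Big\{\frac{s}{2n},\ \frac1d,\ \frac{c_1^2g^2}{d^2}\Big\}.$$

Since $d\le2gn^{1/2}$, we have $dK_s\le m$, and both (2.4) and (2.6) apply. Moreover $g(n/s)^{1/2}\le d\le2\max\{1,g(n/s)^{1/2}\}$, so that

$$dh=\min\Big\{\frac{ds}{2n},\ 1,\ \frac{c_1^2g^2}{d}\Big\}\ge\frac{c_1^2}{2}\min\{1,\ g(s/n)^{1/2}\}.$$

This gives (1.3).

Suppose next that $u<8$. Then $\ell(u)\le2$, and $g^2\le m$ implies $g^2<64n$. Take $s=0$, $d=\lfloor g^2\rfloor\le m$, and $h=c_1^2/d$, so that (2.4) applies. The complement of any union of the intervals $I_1,\dots,I_d$ is an orthant, whence

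$$nD_n^+\ge\sum_{b=1}^d(nh-n_b)_+ .$$

The variable $nh-n_b$ has mean zero, variance $v=nh(1-h)\ge c$, and fourth moment at most $v+3v^2$. Hölder's inequality gives

$$E(nh-n_b)_+=\tfrac12E|nh-n_b|\ge\tfrac12v^{3/2}(v+3v^2)^{-1/2}\ge c(nh)^{1/2}.$$

Thus $n^{1/2}ED_n^+\ge cdh^{1/2}\ge cg$, and (1.3) is proved.

We turn to (1.4). The reductions (2.7)–(2.9) will be used again in §3.

By left continuity and monotone convergence, it suffices to bound the deviations on a finite product grid which contains $\pm\infty$ in each coordinate. Let $\Omega$ be the finite set of boxes of this grid which have positive probability. Let $\mu$ and $\mu_n$ be the true and empiric measures on $\Omega$. For fixed $j$, the events $\{X^{(j)}\ge x_j\}$ form a chain $\mathcal A_j$ of subsets of $\Omega$ which contains $\emptyset$ and $\Omega$. The complements of the orthants form the family

$$\mathcal U=\{A_1\cup\dots\cup A_m: A_j\in\mathcal A_j\},$$

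which is closed under unions. On the grid, $D_n^+$ becomes $\max_{\mathcal U}(\mu-\mu_n)$ and $D_n^-$ becomes $\max_{\mathcal U}(\mu_n-\mu)$.

For $y\in\mathbb R^\Omega$ write $y(A)=\sum_{\omega\in A}y_\omega$. From now on $W$ has independent centered normal coordinates with variances $\mu(\omega)$. The maximum of $W(U)-\mu(U)W(\Omega)$ over $\mathcal U$ has mean at most $\gamma(F)$. Hence

$$w:=E\max_{U\in\mathcal U}W(U)\le\gamma(F)+(2\pi)^{-1/2}.\tag{2.7}$$

Let $N_t$ have independent Poisson coordinates with means $t\mu(\omega)$. For either sign,

$$E\max_{\mathcal U}\,[\pm n(\mu_n-\mu)]\le2E\max_{\mathcal U}\,[\pm(N_n-n\mu)].\tag{2.8}$$

To see this, let $N_n$ count the first $\tau$ terms of an infinite sample, where $\tau$ is an independent Poisson variable with mean $n$. Then $E[N_n-n\mu\mid\mu_n]=E\min(\tau,n)\,(\mu_n-\mu)$, and $E\min(\tau,n)=n-\frac12E|\tau-n|\ge n/2$. Jensen's inequality gives (2.8).

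Next, for every probability $\sigma$ on $\mathcal U$, every $\beta>0$, and either sign,

$$E\,\frac1\beta\log\sum_U\sigma(U)e^{\pm\beta(N_n-n\mu)(U)}\le e^{\beta/2}n^{1/2}w.\tag{2.9}$$

Indeed, put $f(y)=\beta^{-1}\log\sum_U\sigma(U)e^{\beta y(U)}$. This function is smooth and has bounded derivatives. If $q=\partial_\omega f(y)$, then $0\le q\le1$ and $\partial_\omega^2f(y)=\beta q(1-q)$. Let $e_\omega$ be the unit vector at $\omega$. From $e^z\le1+z+\frac12z^2e^{|z|}$ we get

$$f(y\pm e_\omega)-f(y)\mp q=\frac1\beta\log\big[qe^{\pm\beta(1-q)}+(1-q)e^{\mp\beta q}\big]\le\tfrac12e^\beta\partial_\omega^2f(y).$$

Let $Y_t=\pm(N_t-t\mu)+e^{\beta/2}(n-t)^{1/2}W$, with $N_t$ and $W$ independent. For $0<t<n$,

$$\frac{d}{dt}Ef(Y_t)=\sum_\omega\mu(\omega)\,E\Big[f(Y_t\pm e_\omega)-f(Y_t)\mp\partial_\omega f(Y_t)-\tfrac12e^\beta\partial^2_\omega f(Y_t)\Big]\le0.$$

Thus $Ef(Y_n)\le Ef(Y_0)$. Since $f(y)\le\max_Uy(U)$, this proves (2.9). Neither (2.8) nor (2.9) uses any property of the family $\mathcal U$.

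We shall apply (2.9) to a small family which approximates $\mathcal U$ from within. Its size will be controlled by the following fact. Suppose that $L,V_1,\dots,V_k\in\mathcal U$, put $P_l=V_l\setminus(L\cup V_1\cup\dots\cup V_{l-1})$, and suppose that $\mu(V_l\setminus L)\le2\eta$ and $\mu(P_l)>\eta>0$ for all $l$. Then

$$k\le12\,w\,\eta^{-1/2}.\tag{2.10}$$

To prove this, *select* the index $l$ when $W(P_l)>\mu(P_l)^{1/2}$, an event of probability less than $1/4$. Let $V\in\mathcal U$ be the union of $L$ and the selected $V_l$. Let $Q_l$ be the part of $P_l$ not covered by any selected $V_{l'}$ with $l'>l$. Each selected set covers measure at most $2\eta$ outside $L$, so

$$E\sum_l\mu(Q_l)\ge k\eta-2\eta\cdot k/4=k\eta/2.$$

The set $V\cap P_l$ consists of $P_l\setminus Q_l$, together with $Q_l$ if $l$ is selected. The $P_l$ are disjoint, so $Q_l$ is independent of the coordinates of $W$ in $P_l$. Also $E[W(Q)\mid W(P_l)]=W(P_l)\mu(Q)/\mu(P_l)$ for fixed $Q\subset P_l$. With $\varphi$ the standard normal density, it follows that

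$$EW(V\cap P_l)=\varphi(1)\,\mu(P_l)^{-1/2}E\mu(Q_l).$$

Summing over $l$, and using $EW(L)=0$, we obtain

$$w\ge EW(V)\ge\varphi(1)(2\eta)^{-1/2}k\eta/2\ge k\eta^{1/2}/12,$$

which is (2.10).

Now fix $U=A_1\cup\dots\cup A_m\in\mathcal U$. We build a set $L\subset U$ in stages $i=1,2,\dots$, starting from $L_0=\emptyset$. At stage $i$ we examine $j=1,\dots,m$ in turn. If $\mu(A_j\setminus L)>2^{-i}$ for the current $L$, we adjoin to $L$ the smallest $A\in\mathcal A_j$ with $\mu(A\setminus L)>2^{-i}$; this $A$ is contained in $A_j$. Let $J_i$ be the set of $j$ for which something is adjoined, and let $L_i\in\mathcal U$ be the set reached at the end of the stage.

By induction, $\mu(A_j\setminus L_i)\le2^{-i}$ for all $j$. In particular $L_i=U$ for large $i$. The sets adjoined at stage $i$ satisfy the hypotheses of (2.10) with $L=L_{i-1}$ and $\eta=2^{-i}$. Since $w\le2g$ by (2.7),

$$|J_i|\le k_i:=24g\,2^{i/2},\qquad \mu(U\setminus L_i)\le\sum_{l>i}2^{1-l}k_l\le Cg\,2^{-i/2}.\tag{2.11}$$

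The set $L_i$ can be reconstructed from $J_1,\dots,J_i$ without knowledge of $U$. For real $k>0$, the number of subsets of $\{1,\dots,m\}$ with at most $k$ elements does not exceed $z^{-k}(1+z)^m$ for any $0<z\le1$. With $z=k/(m+k)$, this is at most $e^k(1+m/k)^k$. Hence the family $\mathcal L_i$ of all the sets $L_i$, as $U$ varies, satisfies

$$\log|\mathcal L_i|\le\sum_{l=1}^ik_l\,[1+\log(1+m/k_l)]\le Ck_i\log(e+m/k_i).\tag{2.12}$$

The last step uses $k_l=2^{-(i-l)/2}k_i$.

Put $t=\ell(u)$, and let $i\ge0$ be the least integer with $2^{i/2}\ge n^{1/2}/t$. If $i=0$, then $|\mathcal L_i|=1$. Otherwise $gn^{1/2}/t\le k_i\le34gn^{1/2}/t$. In either case

$$n\mu(U\setminus L_i)\le Cgn^{1/2}t,\qquad\log|\mathcal L_i|\le Cgn^{1/2}t^{-1}\log(e+tu).$$

Since $L_i\subset U$, we have $(n\mu-N_n)(U)\le(n\mu-N_n)(L_i)+n\mu(U\setminus L_i)$. Apply (2.8), and then (2.9) with $\sigma$ uniform on $\mathcal L_i$. This gives

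$$n^{1/2}E\max_{\mathcal U}(\mu-\mu_n)\le Cg\Big[t+\frac{\log(e+tu)}{\beta t}+e^{\beta/2}\Big].$$

Take $\beta=\frac12\log\Lambda$. Since $\log(e+tu)\le2\Lambda$, the middle term is at most $4t$. The last term is $\Lambda^{1/4}\le t$. Together with $D_n^+\le1$, this proves (1.4) and Theorem 1.

The simplest case of the example is $d=h=1$, $s=n$, in dimension $m=(2n^3+2)^n$. Here (2.5) gives $D_n^+>1-1/(2n^2)$ for *every* sample. On the other hand, an initial segment of $I_1$ is now an interval $[0,t)$, so the term $\theta(I_1)$ may be dropped from (2.2). Hence $E|Z_F-Z|\le C(n^{-1}\log 2n)^{1/2}$. The deviation is almost as large as possible, while the limit law is almost the one-dimensional one.

**3. Proof of Theorem 2.** The left inequality of (1.5) follows on letting $n\to\infty$. For the right one we prove a more general statement. Let $\mathcal U$ be *any* nonempty family of subsets of a finite probability space $(\Omega,\mu)$ which is closed under unions, and let $w=E\max_{\mathcal U}W$. We claim that

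$$n^{1/2}E\max_{\mathcal U}(\mu_n-\mu)\le Cw.\tag{3.1}$$

The main task is to approximate $\mathcal U$ from without, with no logarithmic loss. Precisely, we shall find a probability $\sigma$ on $\mathcal U$ such that

$$\sum_{B\supset V}\sigma(B)\,e^{-n\mu(B\setminus V)}\ge\exp(-Cwn^{1/2})\qquad\text{for every }V\in\mathcal U.\tag{3.2}$$

Granting this, put $y=N_n-n\mu$. For $B\supset V$ we have $y(B)\ge y(V)-n\mu(B\setminus V)$. Therefore

$$\max_Vy(V)\le Cwn^{1/2}+\log\sum_B\sigma(B)e^{y(B)},$$

and (3.1) follows from (2.8) and (2.9) with $\beta=1$.

We shall use Sudakov's inequality [17, Theorem 13.4] in the following form. If $\mathcal T\subset\mathcal U$, and $\mu(T\triangle T')>\delta$ for all distinct $T,T'\in\mathcal T$, then

$$\delta\log|\mathcal T|\le Cw^2.\tag{3.3}$$

Fix a probability $\pi$ on $\mathcal U$ and a number $\lambda>0$. For probabilities $\rho\ll\pi$ define

$$p_\rho(\omega)=\rho\{V:\omega\in V\},\qquad\Psi(\rho)=\int(p_\rho^{1/2}-p_\rho)\,d\mu,\qquad H(\rho|\pi)=\sum_V\rho(V)\log\frac{\rho(V)}{\pi(V)}.$$

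Both $\Psi$ and $H$ are nonnegative and continuous in $\rho$. Let $\rho=\rho_\lambda$ minimize $H(\rho|\pi)+\lambda\Psi(\rho)$, and call the minimum $\Phi(\lambda)$. Write $p=p_\rho$ and $B=\{p>0\}$. The set $B$ is the union of the sets charged by $\rho$, and so belongs to $\mathcal U$.

If $\rho'\ll\rho$, then $\rho+\epsilon(\rho'-\rho)$ is a probability with the same support as $\rho$ for all small $\epsilon$ of either sign. The functional being minimized is differentiable in $\epsilon$ at $0$, so its derivative there vanishes. Subtract this derivative from the increment of the functional between $\rho$ and $\rho'$, which is nonnegative. The result is

$$H(\rho'|\rho)\ge\frac\lambda2\int_B\frac{(p_{\rho'}^{1/2}-p^{1/2})^2}{p^{1/2}}\,d\mu\qquad\text{for all }\rho'\ll\rho.\tag{3.4}$$

We shall deduce that the sets charged by $\rho$ nearly fill $B$ on average. That is, for an absolute $C_2$,

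$$\sum_V\rho(V)\mu(B\setminus V)=\int_B(1-p)\,d\mu\le C_2w\lambda^{-1/2}.\tag{3.5}$$

Let $k$ be one of $1,2,4,\dots$, and put

$$R_k=\Big\{\frac1{2k}<p\le\frac1k\Big\},\qquad\delta=\frac1{24}\int_{R_k}(1-p)\,d\mu .$$

Suppose $\delta>0$, and let $\mathcal T$ be a maximal family as in (3.3). Let $V_1,\dots,V_k$ be independent with law $\rho$. Their union $U$ lies in $\mathcal U$. We can therefore choose $T\in\mathcal T$, as a function of $U$, with $\mu(U\triangle T)\le\delta$.

Let $\rho^i$ be the conditional law of $V_i$ given $T,V_1,\dots,V_{i-1}$, and put $p_i=p_{\rho^i}$. By the chain rule for relative entropy, $\sum_iEH(\rho^i|\rho)$ is the mutual information of $T$ and $(V_1,\dots,V_k)$, which is at most $\log|\mathcal T|$. So (3.4) gives

$$\log|\mathcal T|\ge\frac{\lambda k^{1/2}}2\int_{R_k}\sum_{i=1}^kE(p_i^{1/2}-p^{1/2})^2\,d\mu.\tag{3.6}$$

Fix $\omega\in R_k$, and let $\Gamma_i$ be the event $\{\omega\notin T\cup V_1\cup\dots\cup V_{i-1}\}$. We keep only the contribution of $\Gamma_i$ to the $i$th expectation, and use $(p_i^{1/2}-p^{1/2})^2\ge p/2-p_i$. Since $\Gamma_i$ is determined by the conditioning variables,

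$$E(p_i^{1/2}-p^{1/2})^2\ge\frac p2P\{\Gamma_i\}-P\{\Gamma_i,\ \omega\in V_i\}.$$

The events $\Gamma_i\cap\{\omega\in V_i\}$ partition $\{\omega\in U\setminus T\}$. Also

$$P\{\Gamma_i\}\ge P\{\omega\notin T\cup U\}=(1-p)^k-P\{\omega\in T\setminus U\}.$$

On $R_k$ we have $1/2<kp\le1$ and $(1-p)^{k-1}\ge1/e$. Hence

$$\sum_{i=1}^kE(p_i^{1/2}-p^{1/2})^2\ge\frac{kp}2(1-p)^k-P\{\omega\in U\triangle T\}\ge\frac{1-p}{12}-P\{\omega\in U\triangle T\}.$$

The integral in (3.6) is therefore at least $2\delta-\delta=\delta$. Comparison with (3.3) yields $\lambda k^{1/2}\delta^2\le Cw^2$, that is,

$$\int_{R_k}(1-p)\,d\mu\le Cw\lambda^{-1/2}k^{-1/4}.$$

This also holds when $\delta=0$. The sets $R_k$ partition $B$, and summation over $k=1,2,4,\dots$ proves (3.5).

We next bound $H(\rho|\pi)$. Since $p^{1/2}-p\le1-p$, (3.5) implies $\Psi(\rho_\lambda)\le C_2w\lambda^{-1/2}$ for every $\lambda$. Using $\rho_{\lambda/4}$ as a competitor at $\lambda$, we get

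$$\Phi(\lambda)\le\Phi(\lambda/4)+\tfrac34\lambda\Psi(\rho_{\lambda/4})\le\Phi(\lambda/4)+\tfrac32C_2w\lambda^{1/2}.$$

Moreover $\Phi(\lambda)\le\lambda\Psi(\pi)$, which tends to $0$ with $\lambda$. Iteration gives

$$H(\rho_\lambda|\pi)\le\Phi(\lambda)\le3C_2w\lambda^{1/2}.\tag{3.7}$$

Now take $\lambda=n$. By Jensen's inequality with respect to $\rho$, followed by (3.5) and (3.7),

$$\sum_{V\subset B}\pi(V)e^{-n\mu(B\setminus V)}\ge\exp\Big\{-H(\rho|\pi)-n\sum_V\rho(V)\mu(B\setminus V)\Big\}\ge\exp(-4C_2wn^{1/2}).$$

Thus for every $\pi$ there is a $B\in\mathcal U$ which satisfies this inequality. The minimax theorem, applied to the finite game with payoff $1_{\{V\subset B\}}e^{-n\mu(B\setminus V)}$, gives (3.2). This proves (3.1).

Return now to the family $\mathcal U$ of §2, and let $v=\max_{\mathcal U}\mu(U)(1-\mu(U))$. Since $\emptyset\in\mathcal U$, we have $\gamma(F)\ge(v/2\pi)^{1/2}$. If some $U$ has $1/4\le\mu(U)\le3/4$, then (2.7) gives $w\le4\gamma(F)$, and (3.1) is the required bound.

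Otherwise, split $\mathcal U$ into the sets of measure less than $1/4$ and those of measure greater than $3/4$. Each part is closed under unions. The first contains $\emptyset$ and the second contains $\Omega$, so the maximum of $\mu_n-\mu$ over each part is nonnegative. Within a part, $\mu(U)$ ranges over an interval of length at most $4v/3$. As in (2.7), the expected maximum of $W$ over that part is at most

$$\gamma(F)+(4v/3)(2\pi)^{-1/2}\le2\gamma(F).$$

We apply (3.1) to both parts and add. This finishes the proof of Theorem 2.

By monotone convergence, (3.1) extends to every countable family of measurable sets closed under unions, on any probability space. Also, on replacing $X$ by $(X,-X)$, one sees that (1.4) and (1.5) hold for deviations over all open boxes with sides parallel to the axes, with $\gamma(F)$ defined by the same class.

**4. Proof of the Corollary.** Changing one observation changes $D_n^\pm$ by at most $1/n$. The bounded differences inequality [17, Theorem 6.2] therefore gives, for $r\ge0$,

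$$P\{n^{1/2}(D_n^\pm-ED_n^\pm)\ge r\}\le e^{-2r^2},\qquad P\{n^{1/2}(D_n^\pm-ED_n^\pm)\le-r\}\le e^{-2r^2}.\tag{4.1}$$

Let $F$ be continuous, and put $\gamma=\gamma(F)$ and $a^\pm=\sup_nn^{1/2}ED_n^\pm$. Theorem 2, and (1.4) with $g=2\gamma\ge1$, show that

$$\gamma\le a^-\le C\gamma,\qquad\gamma\le a^+\le C\ell(m)\gamma.\tag{4.2}$$

For each $m$, (1.3) with $g=1$ and $n=m$ supplies a continuous $F$ with

$$\gamma\le1,\qquad a^+\ge c\,\ell(m).\tag{4.3}$$

To prove (a), recall that the variance of a Gaussian supremum is at most the largest variance of the process [17, Theorem 5.8], here $1/4$. By (1.2) we have $\gamma-1/2\ge\gamma/5$. Cantelli's inequality then shows that $2[1-G^*(r)]\ge1$ for $r\le\gamma/5$, so there is nothing to prove for such $r$. For $r>\gamma/5$, (4.1) and (1.2) give

$$1-G_n^\pm\big((1+5a^\pm/\gamma)\,r\big)\le e^{-2r^2}\le1-G^*(r).$$

With (4.2), this proves both inequalities of (a). Conversely, suppose that $1-G_n^+(Ar)\le2[1-G^*(r)]$ for all $n$ and $r$. Integration over $r$ gives $a^+\le2A\gamma$. For the $F$ of (4.3), this forces $A\ge c\,\ell(m)$.

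To prove (b), note that $r^2-2(r-a)_+^2\le2a^2$ for $r,a\ge0$. So (4.1) gives $\log c_0^\pm(F)\le2(a^\pm)^2$. In the other direction, $c_0^\pm(F)\ge1$ by (1.2), and

$$a^\pm\le\int_0^\infty\min\{1,\ c_0^\pm(F)e^{-r^2}\}\,dr\le(\log c_0^\pm(F))^{1/2}+1 .$$

Since $a^\pm\ge(\pi/8)^{1/2}$, the quantity $1+\log c_0^\pm(F)$ lies between two absolute multiples of $(a^\pm)^2$. Now (b) follows from (4.2) and (4.3).

The first assertion of (c) follows from (1.4). For the second, let $s\to\infty$ so slowly that $s\le n^{1/4}$ and $K_s\le m/n^{1/2}$ for large $n$. In the example of §2 take

$$h=\frac{s}{2n},\qquad d=\lfloor n^{1/2}s^{-3/4}\rfloor .$$

Then $d\ge1$, $dh\le1$, and $dK_s\le m$. By (2.3), $E|Z_F-Z|\le C_1s^{-1/4}\to0$, so that $G^*(r)\to1-e^{-2r^2}$. By (2.6), $n^{1/2}ED_n^+\ge s^{1/4}/16\to\infty$. The second inequality of (4.1) now shows that $n^{1/2}D_n^+\to\infty$ in probability.

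## REFERENCES

1. J. Kiefer and J. Wolfowitz, *On the deviations of the empiric distribution function of vector chance variables*, Trans. Amer. Math. Soc. vol. 87 (1958) pp. 173–186.
2. R. M. Dudley, *Weak convergence of probabilities on nonseparable metric spaces and empirical measures on Euclidean spaces*, Illinois J. Math. vol. 10 (1966) pp. 109–126.
3. A. Dvoretzky, J. Kiefer and J. Wolfowitz, *Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator*, Ann. Math. Stat. vol. 27 (1956) pp. 642–669.
4. P. Massart, *The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality*, Ann. Probab. vol. 18 (1990) pp. 1269–1283.
5. J. Kiefer, *On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm*, Pacific J. Math. vol. 11 (1961) pp. 649–660.
6. R. J. Adler and L. D. Brown, *Tail behaviour for suprema of empirical processes*, Ann. Probab. vol. 14 (1986) pp. 1–30.
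7. M. Talagrand, *Sharper bounds for Gaussian and empirical processes*, Ann. Probab. vol. 22 (1994) pp. 28–76.
8. B. Doerr, *A lower bound for the discrepancy of a random point set*, J. Complexity vol. 30 (2014) pp. 16–20.
9. M. Blanchard, D. Cohen and A. Kontorovich, *Correlated binomial process*, arXiv:2402.07058 (2024).
10. V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike, *Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions*, arXiv:2611.21474 (2026).
11. H. He and G. Cheng, *The optimal rate in the high-dimensional central limit theorem for rectangles*, arXiv:2612.19649 (2026).
12. E. Giné and J. Zinn, *Some limit theorems for empirical processes*, Ann. Probab. vol. 12 (1984) pp. 929–989.
13. S. Chatterjee, *An error bound in the Sudakov–Fernique inequality*, arXiv:math/0510424 (2005).
14. D. J. Kleitman and K. J. Winston, *On the number of graphs without 4-cycles*, Discrete Math. vol. 41 (1982) pp. 167–172.
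15. R. van Handel, *Chaining, interpolation, and convexity*, J. Eur. Math. Soc. vol. 20 (2018) pp. 2413–2435.
16. J. Gilmer, *A constant lower bound for the union-closed sets conjecture*, arXiv:2211.09055 (2022).
17. S. Boucheron, G. Lugosi and P. Massart, *Concentration inequalities*, Oxford University Press, 2013.
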